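# ADAPTIVE CLASSIFICATION, ORTHOGONAL PARAMETERS AND CONFOCAL QUADRICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classification procedure is adaptive in Rukhin's sense if it attains, at each value of a nuisance parameter, the error exponent available when that value is known. We ask which models with a continuous structural parameter admit such procedures for all finite sets of nearby parameter values. For real-analytic models in an exponential family, an identity between pairs of scores is necessary and sufficient. It is strictly stronger than Stein's orthogonality condition.

We solve this identity for parametrizations of an unrestricted normal mean with known covariance, provided that for some nuisance value the mean is not confined to a hyperplane. Adaptation holds exactly when the parameters are orthogonal and, in some Cartesian frame, each coordinate of the mean is a product or a sum of a function of the structural parameter and a function of the nuisance parameter. With one or two nuisance parameters the degenerate models are also classified. A single nuisance parameter leads only to hyperplanes and confocal quadrics.

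We also find the order of the loss in nonadaptive orthogonal models for a bivariate normal mean, and settle the case of a canonical structural parameter with a scalar nuisance parameter.

Key words: Adaptive procedures, Chernoff information, orthogonal parameters, exponential family, confocal quadrics.

## 1. INTRODUCTION

Suppose that a sample of size $n$ has density $\exp\{\theta\cdot X-\chi(\theta)\}$ per observation. Here $\theta$ lies in an open convex set $\Theta\subset\mathbb R^d$ and $\nabla^2\chi$ is positive definite. Put
$$g(\theta,\xi,s)=(1-s)\chi(\theta)+s\chi(\xi)-\chi((1-s)\theta+s\xi),\qquad C(\theta,\xi)=\max_{0\le s\le1}g(\theta,\xi,s).$$
If the candidates $\theta_1,\dots,\theta_m$ have positive prior probabilities, the least probability of misclassification has exponent $\min_{i\ne k}C(\theta_i,\theta_k)$ (Chernoff 1952, Krafft and Puri 1974).

Rukhin (1982, 1983) lets the candidates $\theta_i^\alpha$, and hence this exponent $c_\alpha$, depend on a finite-valued nuisance parameter $\alpha$. A procedure is adaptive if it attains every $c_\alpha$ without knowledge of $\alpha$. By Theorem 1¹ of Rukhin (1983), one exists if and only if
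$$\sup_{0<s<1}\,[g(\theta_i^\alpha,\theta_k^\beta,s)-(1-s)c_\alpha-sc_\beta]\ge0\qquad(i\ne k,\ \alpha\ne\beta).\tag{1.1}$$
The rule $\hat\delta_a$ that maximizes the likelihood multiplied by $e^{nc_\alpha}$ is then adaptive. For two normal populations with identity covariance, (1.1) becomes
$$2|\theta_1^\alpha-\theta_2^\beta|\ge|\theta_1^\alpha-\theta_2^\alpha|+|\theta_1^\beta-\theta_2^\beta|.\tag{1.2}$$

Rukhin proposed this notion as the finite counterpart of adaptation in the sense of Stein (1956). The two can be compared in a model $\theta(\psi,\lambda)$ with a continuous structural parameter $\psi$ and a nuisance parameter $\lambda$. Stein's condition is that $\psi$ and $\lambda$ be orthogonal. For scalar $\psi$ this can always be arranged locally by redefining $\lambda$ (Cox and Reid 1987). In this paper we ask which models allow adaptive classification *whichever* values of $\psi$ are to be distinguished.

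Earlier work gives criteria for a specified problem. Liese and Miescke (1999) extend Rukhin's conditions to general sequences of finite experiments. Feder and Merhav (2002) study the largest fraction of the exponents that one rule can attain. Li, Liu and Ying (2018) find the exponent of the likelihood ratio test for separate families. I know of no earlier determination of the models for which all the classification problems are adaptive.

Theorem 1 reduces the local question, for analytic models, to an identity. For an unrestricted normal mean, Theorem 2 solves it under a nondegeneracy condition, and Theorem 3 solves it without that condition when $\dim\lambda\le2$. Theorem 4 measures the loss in normal models that are merely orthogonal. Theorem 5 treats canonical parameters when $\dim\lambda=1$.

In the normal case the identity has a geometric history. On a single convex curve or hypersurface it is Joachimsthal's identity from billiards, which Arnold and Tabachnikov (2020) showed to characterize conics and ellipsoids. We use their planar calculation in Theorem 4. Quadrics arise similarly in the motions of bipartite frameworks (Bolker and Roth 1980, Whiteley 1984). Bobenko, Schief, Suris and Techter (2017) proved that nondegenerate orthogonal coordinates which factorize in every variable are confocal. Here both parameters may be vectors, and the factorization is a conclusion. The geometric lemmas are proved in the Appendix.

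## 2. CONDITIONS FOR COMPLETE ADAPTATION

Let $\Psi\subset\mathbb R^q$ and $\Lambda\subset\mathbb R^p$ be connected open sets. A *model* is a one-to-one real-analytic map $\theta:\Psi\times\Lambda\to\Theta$ with injective differential. Its *leaves* are the sets $\theta(\Psi,\lambda)$. The model is

- *full* if $p+q=d$;
- *orthogonal* if $\theta_\lambda^T(\nabla^2\chi)\theta_\psi=0$ everywhere;
- *normal* if $\chi=|\theta|^2/2$, to which any known covariance can be reduced.

The model is *completely adaptive* on $\Psi_0\times\Lambda_0$ if an adaptive procedure exists for every finite family $\theta_i^\alpha=\theta(\psi_i,\lambda_\alpha)$ with distinct $\psi_i\in\Psi_0$ and distinct $\lambda_\alpha\in\Lambda_0$. Adding populations can only decrease the $c_\alpha$, so by (1.1) it suffices to consider $m=2$. The model is *locally adaptive* if it is completely adaptive on a rectangular neighborhood of every point.

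For $\psi_1\ne\psi_2$ write
$$\theta_i=\theta_i(\lambda)=\theta(\psi_i,\lambda),\qquad V_i=\partial\theta_i/\partial\lambda,\qquad\mu_i=\nabla\chi(\theta_i).$$
Let $s(\lambda)$ maximize $g(\theta_1,\theta_2,s)$, and let $c(\lambda)$ be the maximum. Put $\theta_*=(1-s(\lambda))\theta_1+s(\lambda)\theta_2$ and $\mu_*=\nabla\chi(\theta_*)$. Since $\partial_s^2g<0$, all these quantities are analytic in $(\psi_1,\psi_2,\lambda)$.

**Theorem 1.** *The following are equivalent:*

*(a) the model is completely adaptive on some nonempty open rectangle;*

*(b) the model is locally adaptive;*

*(c) for all $\psi_1\ne\psi_2$ and all $\lambda$, the two nuisance scores have the same expectation under $\theta_*$, that is,*
$$V_1^T(\mu_*-\mu_1)=V_2^T(\mu_*-\mu_2).\tag{2.1}$$

*These conditions imply orthogonality.*

**Proof.** Define
$$H(\lambda,\nu,s)=g(\theta_1(\lambda),\theta_2(\nu),s)-(1-s)c(\lambda)-sc(\nu),\qquad a_i=V_i^T(\mu_i-\mu_*).$$
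With $s=s(\lambda)$ we have $\nabla c=(1-s)a_1+sa_2$. Hence at $\nu=\lambda$, $s=s(\lambda)$,
$$H=0,\qquad\nabla_\nu H=s(1-s)(a_2-a_1).\tag{2.2}$$

Assume (a). On the rectangle, $\max_sH(\lambda,\nu,s)$ is nonnegative by (1.1). It is smooth near $\nu=\lambda$ and vanishes there. Its gradient, given by (2.2), must therefore be zero. Thus (2.1) holds on the rectangle. Every component of $\{\psi_1\ne\psi_2\}\times\Lambda$ contains an open set of such triples, so analyticity gives (c).

Assume (c), and fix $(\psi_0,\lambda_0)$. Write $\psi_2=\psi_1+\varepsilon\omega$ with $|\omega|=1$. Then $\theta_2-\theta_1=\varepsilon\zeta$, where $\zeta$ is smooth in $(\psi_1,\omega,\varepsilon,\lambda)$ and equals $\theta_\psi\omega\ne0$ at $\varepsilon=0$. Taylor's formula gives
$$\varepsilon^{-2}g(\theta_1,\theta_2,s)=\int_0^1(\min(s,t)-st)\,\zeta^T\nabla^2\chi(\theta_1+t\varepsilon\zeta)\,\zeta\,dt.$$
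The right side is smooth, also at $\varepsilon=0$, and has negative second derivative in $s$. At $\varepsilon=0$ it is maximized by $s=1/2$. By the implicit function theorem, $s(\lambda)\to1/2$ and $\nabla^2c=O(\varepsilon^2)$, locally uniformly.

Consequently, as $\psi_1,\psi_2\to\psi_0$ and $\lambda,\nu\to\lambda_0$,
$$\nabla_\nu^2H(\lambda,\nu,s(\lambda))\to\tfrac14\theta_\lambda^T(\nabla^2\chi)\theta_\lambda,$$
which is positive definite. On a small product of balls, $H(\lambda,\cdot,s(\lambda))$ is thus convex. By (2.2) it has value and gradient zero at $\lambda$, so it is nonnegative. This proves (b), which implies (a).

Finally, $(a_2-a_1)/\varepsilon\to\theta_\lambda^T(\nabla^2\chi)\theta_\psi\omega$, so (c) implies orthogonality. ∎

For a normal model, (2.1) reads
$$(V_1+V_2)^T(\theta_2-\theta_1)=0.\tag{2.3}$$

Call a smooth map $z(\psi,\lambda)$ into a Euclidean space *separated* if, for some choice of origin and orthonormal axes and some $r\ge0$,
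$$z_j=x_j(\psi)y_j(\lambda)\quad(j\le r),\qquad z_j=x_j(\psi)+y_j(\lambda)\quad(j>r).$$
Define vectors $u(\psi)$ and $v(\lambda)$ by
$$(u_j,v_j)=(x_j^2,y_j^2)\quad(j\le r),\qquad(u_j,v_j)=(2x_j,2y_j)\quad(j>r).$$
Then $z_\lambda^Tz_\psi=\frac14v_\lambda^Tu_\psi$. So $z$ is orthogonal, in the sense that $z_\lambda^Tz_\psi=0$, if and only if
$$(u(\psi_1)-u(\psi_2))\cdot(v(\lambda)-v(\nu))\equiv0.\tag{2.4}$$
Up to sign, each $z_j$ is then the geometric or arithmetic mean of the $j$th coordinates of two points moving in perpendicular affine subspaces.

**Theorem 2.** *(i) An orthogonal separated normal model is completely adaptive on $\Psi_0\times\Lambda$ whenever none of $x_1,\dots,x_r$ takes both signs on $\Psi_0$.*

*(ii) Suppose that a full normal model has a leaf contained in no hyperplane. Then it is locally adaptive if and only if it is orthogonal and separated.*

**Proof.** Put $\Delta_j=y_j(\lambda)-y_j(\nu)$. Expanding each coordinate gives
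$$\begin{aligned}&|\theta_1(\lambda)-\theta_2(\nu)|^2-\tfrac12|\theta_1(\lambda)-\theta_2(\lambda)|^2-\tfrac12|\theta_1(\nu)-\theta_2(\nu)|^2\\&\quad=\tfrac12(u(\psi_1)-u(\psi_2))\cdot(v(\lambda)-v(\nu))+\sum_{j\le r}x_j(\psi_1)x_j(\psi_2)\Delta_j^2+\sum_{j>r}\Delta_j^2.\end{aligned}$$
Under the assumptions of (i) this is nonnegative. Since a quadratic mean is at least the arithmetic mean, (1.2) follows. This proves (i) and, by Theorem 1, sufficiency in (ii).

For necessity, Lemmas 2–4 of the Appendix give a ball $\Lambda_0$ such that on $\Psi\times\Lambda_0$
$$\theta=\gamma(\lambda)+N(\lambda)z(\psi,\lambda),\qquad N^TN=I,\quad N^TdN=0,\quad N^Td\gamma=0,\tag{2.5}$$
with $z$ orthogonal and separated. Here $N$ is a square matrix, so $N$ and $\gamma$ are constant. Thus $\theta$ is separated on $\Psi\times\Lambda_0$. Fixing a suitable $\psi$ in the formula for $\theta_j$ extends $y_j$ analytically to $\Lambda$, and the formula persists by analyticity. Orthogonality holds by Theorem 1. ∎

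**Theorem 3.** *A full normal model with $p\le2$ is locally adaptive if and only if it has the form (2.5) on $\Psi\times\Lambda_0$ for some ball $\Lambda_0$. Here $\gamma$ and the $d\times e$ matrix $N$ are smooth, and $z$ is an orthogonal separated map into $\mathbb R^e$, $e\le d$.*

**Proof.** The largest dimension $e$ of the affine hull of a leaf satisfies $q\le e\le d\le q+2$. So $e\le q+1$ or $e=d$, and Lemmas 2–4 give necessity.

Conversely, (2.5) yields $N^T\theta_\lambda=z_\lambda$ and $\theta_2-\theta_1=N(z(\psi_2,\lambda)-z(\psi_1,\lambda))$. The left side of (2.3) is therefore $\frac12v_\lambda^T(u(\psi_2)-u(\psi_1))$, which vanishes by (2.4). By analyticity, (2.3) holds for all $\lambda$. ∎

**Corollary.** *In a locally adaptive full normal model with $p=1$, the leaves lie in hyperplanes or in the members of one confocal family of quadrics, possibly degenerate.*

**Proof.** If some leaf lies in no hyperplane, Theorem 2 applies. The map $u$ has generic rank $d-1$, so (2.4) gives $v=v^0+\tau(\lambda)\sigma$ with $\sigma\ne0$ and $\sigma\cdot u$ constant. Eliminating $u$ gives the confocal family
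$$\sum_{j\le r}\frac{\sigma_j\theta_j^2}{v_j^0+\tau\sigma_j}+\sum_{j>r}\sigma_j(2\theta_j-\tau\sigma_j)=\text{const}.\qquad∎$$

Next we measure the loss when (2.3) fails. Fix $\psi$, a unit vector $\omega$ and a closed ball $\Lambda_0\subset\Lambda$. Take $\psi_1=\psi-\varepsilon\omega$ and $\psi_2=\psi+\varepsilon\omega$. Following Feder and Merhav (2002), let $\kappa(\varepsilon)$ be the supremum of the $\kappa$ for which one procedure has error exponent at least $\kappa c(\lambda)$ at every $\lambda\in\Lambda_0$.

**Theorem 4.** *In an orthogonal normal model, $1-\kappa(\varepsilon)=O(\varepsilon^4)$ as $\varepsilon\to0$.*

*Suppose also that $d=2$, $p=q=1$ and the model is not locally adaptive. Then there is $l\in\{4,8\}$ such that $1-\kappa(\varepsilon)\asymp\varepsilon^l$ for every $\Lambda_0$ and every $\psi$ outside a discrete set. Both values of $l$ occur.*

**Proof.** Let $M=(\theta_1+\theta_2)/2$ and $w=(\theta_2-\theta_1)/2$, so that $c=|w|^2/2$. We first show that
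$$\kappa(\varepsilon)=\min_{\lambda,\nu\in\Lambda_0}\frac{|\theta_2(\nu)-\theta_1(\lambda)|^2}{(|w(\lambda)|+|w(\nu)|)^2}.\tag{2.6}$$
By the Neyman–Pearson lemma, positive error exponents $E_1,E_2$ for two normal means at distance $D$ satisfy $\sqrt{2E_1}+\sqrt{2E_2}\le D$. This gives the upper bound. Now let $\kappa$ be the right side of (2.6), and let $U_i$ be the union of the open balls of radius $\sqrt\kappa|w(\lambda)|$ about $\theta_i(\lambda)$. These two sets are disjoint. Choosing $i$ whenever the sample mean lies in $U_i$ attains $\kappa c(\lambda)$.

Let $F$ be the numerator minus the denominator in (2.6). Put $h=\nu-\lambda$ and $J=M_\lambda^Tw$. Both $w$ and $w_\lambda$ are $O(\varepsilon)$, and
$$0\le(|w(\lambda)|+|w(\nu)|)^2-|w(\lambda)+w(\nu)|^2\le|w(\nu)-w(\lambda)|^2.$$
Therefore
$$F=|M(\nu)-M(\lambda)|^2+4J(\lambda)\cdot h+O(\varepsilon|h|^2).$$
Since $\theta$ is a one-to-one immersion, there are constants $0<C_1<C_2$ such that, for small $\varepsilon$,
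$$C_1|h|^2+4J\cdot h\le F\le C_2|h|^2+4J\cdot h.$$

The denominator in (2.6) is of order $\varepsilon^2$. Minimizing the lower bound in $h$ gives $1-\kappa=O(\varepsilon^{-2}\max|J|^2)$. Now $J$ is analytic and odd in $\varepsilon$, and its linear term vanishes by orthogonality. This proves the first assertion.

Suppose that $J_k\varepsilon^k$ is the first term of $J$ not identically zero in $\lambda$. Choose an interior point $\lambda$ of $\Lambda_0$ with $J_k(\lambda)\ne0$, and take $h=-2J/C_2$ in the upper bound. This shows that $1-\kappa\asymp\varepsilon^{2k-2}$.

For the planar assertion it remains to show that (2.3) holds if $J_3$ and $J_5$ vanish on $\Psi\times\Lambda$. Fix $\lambda$. On a straight leaf, (2.3) follows from orthogonality. Otherwise we follow Arnold and Tabachnikov (2020). Parametrize a curved piece of the leaf by affine arc length $t$, so that $\det(\dot\theta,\ddot\theta)=1$ and $\dddot\theta=-\varrho\dot\theta$ for some function $\varrho$. This does not change the order to which $J$ vanishes on the diagonal.

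By orthogonality, $\theta_\lambda$ is a vector $f\dot\theta$, $f\ne0$, turned through a right angle. Thus
$$\pm4J=\det\big(\theta(t+\varepsilon)-\theta(t-\varepsilon),\ (f\dot\theta)(t+\varepsilon)+(f\dot\theta)(t-\varepsilon)\big).$$
The cubic coefficient is $4\dot f$, so $f$ is constant. The quintic coefficient is then $-\frac4{15}f\dot\varrho$, so $\varrho$ is constant. By the equation $\dddot\theta=-\varrho\dot\theta$, both columns are now multiples of $\dot\theta(t)$. Hence $J=0$ on the piece, and by analyticity on the whole leaf.

Example 3 exhibits both values of $l$. ∎

Our last theorem applies to any exponential family.

**Theorem 5.** *Let $\Psi$ be convex, $p=1$, and $\theta=(\psi,\eta(\psi,\lambda))$ with $\eta$ scalar. The model is locally adaptive if and only if it is orthogonal and*
$$\eta=a(\psi)+b(\lambda)\qquad\text{or}\qquad\eta=a(\lambda)\cdot\psi+b(\lambda).$$

**Proof.** Orthogonality is necessary by Theorem 1. It says that the last coordinate $\tau$ of $\nabla\chi(\theta)$ depends on $\lambda$ alone. Let $\tau_*$ be the last coordinate of $\mu_*$. Then (2.1) becomes
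$$[\eta_\lambda(\psi_1,\lambda)-\eta_\lambda(\psi_2,\lambda)]\,[\tau_*-\tau(\lambda)]=0.$$
By analyticity, and by symmetry in $\psi_1,\psi_2$ when $q=1$, this holds if and only if one factor vanishes identically. The first does so exactly when $\eta$ is additive.

Since $\partial\chi/\partial\theta_d$ increases strictly in $\theta_d$, the second factor vanishes exactly when $\theta_*$ lies on the graph of $\eta(\cdot,\lambda)$. This is true if $\eta(\cdot,\lambda)$ is affine. If it is not affine, take a chord not contained in the graph, and a maximal open interval on which chord and graph differ. The endpoints of this interval give a chord with no interior point on the graph. For that pair the second factor is nonzero. ∎

## 3. DISCUSSION

Identity (2.3) says that, as $\lambda$ changes, the midpoint of each chord of a leaf moves at right angles to the chord. Stein's condition requires this only of infinitesimal chords. The requirement for all chords is very restrictive, although by Theorem 4 little is lost when it fails for close populations.

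The restriction is already present for finitely many populations, because the derivation of (2.3) uses only two smooth families $\theta_1(\lambda),\theta_2(\lambda)$. Suppose that $m$ distinct normal means affinely span $\mathbb R^d$ and every pair admits adaptation. By Lemma 1, the means lie on a quadric whenever one of them has nonzero velocity. Six means in general position in the plane cannot be moved at all.

Stein's condition is symmetric in $\psi$ and $\lambda$. The locally adaptive models of Theorem 2(ii) also remain locally adaptive when the roles are exchanged. Degenerate models need not. If $N$ is the unit normal of an analytic plane curve $\gamma$, then $\theta=\gamma(\lambda)+\psi N(\lambda)$ is locally adaptive near $\psi=0$. After the exchange, Lemma 1 requires $\gamma$ to be a line or a conic.

In a completely adaptive normal model, one procedure serves the whole continuum of nuisance values. It chooses $i$ when the sample mean is at distance less than $\sqrt{2c(\lambda)}$ from some $\theta(\psi_i,\lambda)$, where $c(\lambda)$ is the exponent of the $m$-population problem.

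One case of the full normal problem remains open. If $p\ge3$ and every leaf lies in a hyperplane, (2.3) is still necessary and sufficient, and (2.5) is still sufficient. I have not proved that (2.5) is necessary there.

## 4. EXAMPLES

**1.** Let $U$ and $W$ be perpendicular affine subspaces of complementary dimensions, both meeting the open positive orthant. For positive $u\in U$ and $v\in W$, put $\theta_j=\sqrt{u_jv_j}$. By Theorem 2(i), this normal model is completely adaptive on its whole domain, with either $u$ or $v$ as the nuisance parameter. For instance, one may take
$$\theta_{ij}=\sqrt{u_{ij}(a_i+b_j)},$$
where $u$ is a positive table with fixed margins.

Ellipsoidal coordinates on an orthant are also completely adaptive, for any division into structural and nuisance coordinates. In that case the two cross distances in (1.2) are equal, by Ivory's theorem (see Izmestiev and Tabachnikov 2017).

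The sign condition in Theorem 2(i) cannot be dropped. For $\theta=(\cosh\lambda\cos\psi,\ \sinh\lambda\sin\psi)$, $\lambda>0$, the values $\psi=\pi/4$ and $\psi=5\pi/4$ give opposite means whose direction varies with $\lambda$. The strict triangle inequality then violates (1.2).

**2.** The parabolic model $\theta=(\psi\lambda,(\lambda^2-\psi^2)/2)$ is completely adaptive for $\psi\ge0$, $\lambda>0$. The unmodified maximum likelihood rule $\hat\delta$ need not be adaptive in it.

Take $\psi\in\{0,2\}$ and $\lambda\in\{\sqrt2,2\}$. The first population has possible means $(0,1)$ and $(0,2)$, and the second has $(2\sqrt2,-1)$ and $(4,0)$. The midpoint for $\lambda=2$ is $(2,1)$, and its unique nearest mean is $(0,1)$. For large $n$, therefore, $\hat\delta$ chooses the first population on a fixed neighborhood of this midpoint. Its exponent under $(4,0)$ is thus less than $c=5/2$.

So $\hat\delta_a$ can be adaptive for normal populations when $\hat\delta$ is not, contrary to a remark in Section 4 of Rukhin (1983).

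**3.** In the proof of Theorem 4, $|f|^3=|\theta_\lambda|^3K$, where $K$ is the absolute curvature of the leaf. For the conformal model $\theta=1/(\psi+i\lambda)$, $\lambda>0$, the leaves are circular arcs along which $|\theta_\lambda|$ varies. Hence $l=4$.

Now take a curve with tangent angle $\varphi\in(0,\pi/2)$ and curvature $\cos^{-3}\varphi$. Let the leaves be its vertical translates by $\lambda$, and let $\psi$ locally label their orthogonal trajectories. Then $|\theta_\lambda|=\cos\varphi$, so $f$ is constant. The curve has unbounded curvature and is not a conic. Hence the model is not locally adaptive, and $l=8$.

**4.** The two forms in Theorem 5 are known from the theory of cuts and affine dual foliations (Bar-Lev and Reiser 1982, Barndorff-Nielsen and Blæsild 1983).

The log ratio of two Poisson means, with their sum as $\lambda$, has $\eta=\log\lambda-\log(1+e^\psi)$. The gamma shape parameter, with the mean as $\lambda$, has $\eta=-\psi/\lambda$. Both models are locally adaptive.

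Consider instead two independent Bernoulli variables with success probabilities $p_1,p_2$ and logits $\eta+\psi,\ \eta$. Every nuisance parameter orthogonal to $\psi$ is locally a function of $\lambda=p_1+p_2$. The function $\eta$ is not additive, since
$$\eta_\lambda(\psi,1)=2\cosh^2(\psi/4).$$
It is not affine in $\psi$, since $\eta(0,\frac12)=-\log3$ while $\eta(\psi,\frac12)\to0$ as $\psi\to-\infty$. By Theorems 1 and 5, no analytic choice of the nuisance parameter makes the log odds ratio completely adaptive on any open rectangle.

## APPENDIX

Here we prove the four lemmas used in Theorems 2 and 3.

**Lemma 1.** *Let $Y$ affinely span $\mathbb R^e$, and let $w:Y\to\mathbb R^e$ satisfy $(x-y)\cdot(w(x)+w(y))=0$ for all $x,y\in Y$. Then $w(x)=Sx+b$ with $S$ symmetric, and some polynomial $x^TSx+2b\cdot x+b_0$ vanishes on $Y$.*

**Proof.** The function $B(x,y)=w(x)\cdot(y-x)$ is affine in $y$ and symmetric on $Y\times Y$. Take an affine basis $y_0,\dots,y_e$ in $Y$, with barycentric coordinates $\beta_i$. Expanding in the second argument, using symmetry, and expanding again gives
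$$B(x,y)=\sum_{i,k}\beta_i(x)\beta_k(y)B(y_i,y_k).$$
So $B(x,y)=x^TSy+b\cdot(x+y)+b_0$ with $S$ symmetric. Comparing coefficients of $y$ gives $w(x)=Sx+b$. Also $B(x,x)=0$ on $Y$. ∎

For the rest of the Appendix, $\theta$ is a full normal model satisfying (2.3). Choose $\lambda_0$ so that the affine hull of its leaf has the largest possible dimension $e$. Let $x(\psi)\in\mathbb R^e$ be Cartesian coordinates of $\theta(\psi,\lambda_0)$ in this hull, and put $Y=x(\Psi)$.

By analyticity, the image of every nonempty open subset of $\Psi$ affinely spans $\mathbb R^e$. Let $\mathcal Q$ be the space of polynomials of degree at most two that vanish on $Y$. Write $\partial_k=\partial/\partial\lambda_k$.

**Lemma 2.** *For $\lambda$ in a ball $\Lambda_0$ about $\lambda_0$,*
$$\theta(\psi,\lambda)=G(\lambda)x(\psi)+h(\lambda),$$
*where $G$ has rank $e$ and $G(\lambda_0)^TG(\lambda_0)=I$. The matrices $S_k=G^T\partial_kG$ are symmetric. With $b_k=G^T\partial_kh$, for each $\lambda$ the space $\mathcal Q$ contains a polynomial $Q_k=x^TS_kx+2b_k\cdot x+\text{const}$.*

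**Proof.** Choose $\psi_0,\dots,\psi_e$ whose images are affinely independent for all $\lambda$ in a ball about $\lambda_0$. By maximality of $e$,
$$\theta(\psi,\lambda)=\sum_i\beta_i(\psi,\lambda)\theta(\psi_i,\lambda),\qquad\sum_i\beta_i=1,$$
with smooth $\beta_i$. Apply $\partial_k$ and project orthogonally onto the direction space of the affine hull of the leaf. By (2.3) and Lemma 1, the projected velocity is an affine function of position. The velocity terms therefore cancel, leaving $\sum_i(\partial_k\beta_i)\theta(\psi_i,\lambda)=0$. Since also $\sum_i\partial_k\beta_i=0$, the $\beta_i$ do not depend on $\lambda$. This gives the representation.

The remaining assertions follow from Lemma 1 with $w(x)=G^T((\partial_kG)x+\partial_kh)$. ∎

**Lemma 3.** *If $e\le q+1$ or $e=d$, the Cartesian coordinates $x$ and an integer $r$ can be chosen so that every member of $\mathcal Q$ has the form*
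$$\sum_{j\le r}\sigma_jx_j^2+2\sum_{j>r}\sigma_jx_j+\text{const}.\tag{A.1}$$

**Proof.** If $e=q$, then $Y$ is open and $\mathcal Q=0$.

Let $e=q+1$. A nonzero member of $\mathcal Q$ is irreducible, since otherwise an affine factor would vanish on $Y$. The common zeros of two nonproportional irreducible polynomials have dimension at most $e-2<q$. Hence $\dim\mathcal Q\le1$, and the principal axes theorem gives (A.1).

Let $e=d$. Work at $\lambda_0$, where we may take $G=I$ and $h=0$. The velocities are then $w_k(x)=S_kx+b_k$. Differentiate the $k$th component of (2.3) in $\lambda_l$, and subtract the equation with $k$ and $l$ interchanged. The second derivatives cancel, and
$$w_k(x)\cdot w_l(y)=w_l(x)\cdot w_k(y).$$
This holds for $x,y\in Y$, hence for all $x,y$. Therefore
$$S_kS_l=S_lS_k,\qquad S_kb_l=S_lb_k.$$

Decompose $x=(x^0,x^1,\dots,x^n)$ along the joint eigenspaces of the $S_k$. Here $x^0$ lies in their common kernel, which may be trivial, and $S_k$ acts on block $i$ as a scalar $\sigma_{ki}$. For $i\ge1$, the relations $\sigma_{ki}b_l^i=\sigma_{li}b_k^i$ give $b_k^i=\sigma_{ki}\xi^i$ for a single vector $\xi^i$. After a shift of origin we therefore have $Q_k=L_k\circ\pi$, where $L_k$ is affine and
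$$\pi(x)=(|x^1|^2,\dots,|x^n|^2,x^0).$$

It suffices to show that *every* $Q\in\mathcal Q$ is an affine function of $\pi$. The gradients $2w_1,\dots,2w_p$ of the $Q_k$ are independent on $Y$, and $\dim Y=d-p$. So a small piece of $Y$ is open in $\pi^{-1}(\mathcal M)$, where $\mathcal M=\{L_1=\dots=L_p=0\}$. Choose the piece so that $x^i\ne0$ for all $i\ge1$. On it,
$$x^i=\sqrt{t_i}\,\omega_i,$$
where $(t,x^0)$ ranges over an open part of $\mathcal M$ and the $\omega_i$ range independently over open parts of unit spheres. In a one-dimensional block, $\omega_i$ is a fixed sign.

Consider a block $i\ge1$ of dimension at least two, and freeze the other blocks. Then $Q$ vanishes on an open part of a sphere, so it is a multiple of $|x^i|^2-t_i$. Thus its quadratic part in $x^i$ is a multiple of $|x^i|^2$. The coefficients of its linear part in $x^i$ are affine functions of the other blocks and vanish on the piece, so they are zero. Consequently
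$$Q=L(\pi(x))+R(x^0)+\sum_i\ell_i(x^0)x^i+\sum_{i<j}a_{ij}x^ix^j,\tag{A.2}$$
where $L$ and $\ell_i$ are affine, $R$ is a quadratic form, and the sums run over the one-dimensional blocks with $i,j\ge1$.

For these blocks the $t_i$ are nonconstant and pairwise nonproportional on $\mathcal M$. Otherwise the piece would lie in a hyperplane $x^i=\text{const}$ or $x^i=\text{const}\cdot x^j$. By unique factorization, no nonempty product of distinct $t_i$ is a square in the field of rational functions on $\mathcal M$. By the standard theorem on multiquadratic extensions, the functions $1$, $\sqrt{t_i}$ and $\sqrt{t_it_j}$ $(i<j)$ are therefore linearly independent over that field.

Hence in (A.2) all $a_{ij}=0$, and the functions $\ell_i$ and $L+R$ vanish on $\mathcal M$. The projection of $\mathcal M$ to the $x^0$-space is onto, because $Y$ spans. It follows that $\ell_i=0$ and, on comparing terms of degree two, that $R=0$. So $Q=L\circ\pi$. ∎

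**Lemma 4.** *If every member of $\mathcal Q$ has the form (A.1), then (2.5) holds on $\Psi\times\Lambda_0$, with $z$ an orthogonal separated map into $\mathbb R^e$.*

**Proof.** Let $\sigma_k(\lambda)=(\sigma_{k1},\dots,\sigma_{ke})$ be the coefficient vector of $Q_k$ in (A.1). Since $\partial_k(G^TG)=2S_k$ and $G^TG=I$ at $\lambda_0$, we have
$$G^TG=D^2,\qquad D=\operatorname{diag}(y_1,\dots,y_r,1,\dots,1),$$
where $y_j>0$ and $y_j\partial_ky_j=\sigma_{kj}$ for $j\le r$.

The space $\mathcal Q$ contains no nonzero affine polynomial. Hence there are constants $m_{ji}$ such that $\sigma_j=\sum_{i\le r}m_{ji}\sigma_i$ for all $j>r$ and all members of $\mathcal Q$. For $j>r$ put
$$y_j=\tfrac12\sum_{i\le r}m_{ji}y_i^2,$$
so that $\partial_ky_j=\sigma_{kj}$. Let $\bar y=(0,\dots,0,y_{r+1},\dots,y_e)$, and define
$$z=Dx+\bar y,\qquad N=GD^{-1},\qquad\gamma=h-N\bar y.$$
Then $\theta=\gamma+Nz$ and $N^TN=I$. Moreover
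$$N^T\partial_kN=D^{-1}S_kD^{-1}-D^{-1}\partial_kD=0,\qquad N^T\partial_k\gamma=D^{-1}b_k-\partial_k\bar y=0.$$

The map $z$ is separated, and $\partial_kv=2\sigma_k$. Since $Q_k$ vanishes on $Y$, the product $\sigma_k\cdot u(\psi)$ does not depend on $\psi$. This gives (2.4). ∎
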